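# Global minimization of rational functions with common zeros: the limit and the rate of SOS relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Nie, Demmel and Gu proved that sum of squares (SOS) relaxations converge to the minimum of a rational function when the quadratic module is Archimedean and the numerator and denominator have no common feasible zero. We allow an arbitrary set of common zeros. We assume that at least two lower bounds can be certified, and we impose one condition on the constraints. The condition holds for a ball, and for any compact feasible set it can be arranged by adding redundant inequalities. We then determine the limit of the relaxations, give a necessary and sufficient condition for it to equal the minimum, and prove that it is approached at a polynomial rate. No universal exponent exists: on the ball in three variables, a single common zero can make the error at order $N$ equal to $\Theta(N^{-2/k})$, for any integer $k\ge2$. Without the condition on the constraints, the error can be $\Theta(1/\log N)$.

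**Keywords** Rational function · Common zero · Sum of squares (SOS) · Quadratic module · Convergence rate

## 1 Introduction

Let $f,g,h_1,\dots,h_m$ be real polynomials in $x=(x_1,\dots,x_n)$. We study the problem

$$r^*=\inf\Big\{\frac{f(x)}{g(x)}:\ x\in S,\ g(x)>0\Big\},\qquad S=\{x\in\mathbb R^n: h_1(x)\ge0,\dots,h_m(x)\ge0\}. \tag{1.1}$$

We always suppose that $g$ is nonnegative and not identically zero on $S$, and that $f-\gamma g\ge0$ on $S$ for some real $\gamma$. In particular $r^*$ is finite.

Put $h_0=1$. Let $M_N$ be the cone of all sums $\sum_{i=0}^m\sigma_ih_i$ with $\sigma_i$ SOS and $\deg(\sigma_ih_i)\le2N$. The union $M=\bigcup_NM_N$ is the *quadratic module* of the constraints. It is *Archimedean* if it contains $R^2-\|x\|^2$ for some $R$. In that case Putinar's theorem [14] says that $M$ contains every polynomial positive on $S$. Extending Lasserre's method [12], the papers [9,13] bound $r^*$ from below by the semidefinite programs (SDPs)

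$$r_N^*=\sup\{\gamma:\ f-\gamma g\in M_N\}. \tag{1.2}$$

These bounds increase to a limit $r_\infty^*\le r^*$.

Nie, Demmel and Gu [13, Theorems 2.6 and 4.5] proved that $r^*_\infty=r^*$ if $M$ is Archimedean and $f,g$ have no common zero on $S$. In that situation the speed of convergence is now well understood. Polynomial degree bounds for Putinar's theorem are due to Baldi and Mourrain [1]. Optimal bounds were obtained by Blomenhofer et al. [2] and by Zhao and Gan [19]. They transfer to (1.2), because $f-\gamma_0g-\eta\in M$ for some $\gamma_0$ and some $\eta>0$. The result is $r^*-r_N^*=O(N^{-2}\log^4N)$, and $O(N^{-4})$ on a ball [2]. See [10] for earlier rates with a positive denominator.

Much less is known when there are common zeros, although the usual normalization $f/g=fg/g^2$ creates one at every zero of $g$. Every polynomial $f-\gamma g$ then vanishes somewhere on $S$, so none of the above bounds applies. Convergence can fail [13, Remark 4.6]. It holds for $n=2$ with finitely many suitably placed common zeros [13, Theorem 4.8]. The local-global principles of Scheiderer [16,17] and of Burgdorf, Scheiderer and Schweighofer [5] produce certificates for polynomials with zeros, but give no rate. Kriel and Schweighofer [11] proved that uniform degree bounds exist for finitely many nondegenerate zeros. Guo, Wang and Zhou [8] use a different relaxation, which needs regularity and attainment hypotheses. We know of no earlier general rate for (1.2) in the presence of common zeros.

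This paper puts no restriction on the dimension or the multiplicities of the common zeros. Under Assumption 3.1, our main result, Theorem 3.3, states that

$$r_\infty^*=\min\Big\{r^*,\ \inf_{f(z)=g(z)=0}\rho(z)\Big\},\qquad r_\infty^*-r_N^*=O(N^{-\alpha})\quad\text{for some }\alpha>0. \tag{1.3}$$

Here $\rho(z)$ is a local bound at the real point $z$. It is the value of an SDP whose size does not depend on $z$. The theorem also shows that $r_\infty^*$ is an algebraic number when the data are algebraic.

Assumption 3.1 follows from the hypotheses of [13, Theorems 2.6 and 4.5]. Provided that $f-\gamma g\in M$ for two values of $\gamma$, it also holds on a ball, and on every compact $S$ after $m+1$ redundant constraints are added. Two further theorems show that the rate in (1.3) is best possible in form. The exponent can be arbitrarily small, even on a ball with one common zero (Theorem 4.4). Without Assumption 3.1, the bounds can converge to $r^*$ only logarithmically, although $M$ is Archimedean (Theorem 3.6).

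Several ingredients come from earlier work. The ideal $W$ of Sect. 2 is taken from [5, Sect. 3], and the first formula of (1.3) is a form of the local-global principle developed there. Gluing with squared Jackson-type kernels follows the polynomial kernel method [6,7]. Zhao and Gan [19, Lemma 4.1] also use semialgebraic growth to control certificates of fixed degree, for strictly positive polynomials. Lower bounds through Markov-type inequalities go back to Stengle [18]. The main new step is Lemma 2.2. It replaces certificates of unknown degree by local certificates of one fixed degree, and it preserves their zeros.

We use the following notation. The Euclidean norm is $\|\cdot\|$, and $\mathfrak m_z$ is the ideal of polynomials vanishing at $z\in\mathbb R^n$. For a symmetric matrix, $A\succeq0$ means positive semidefinite. For polynomials, $a\le_Mb$ means $b-a\in M$. The letter $C$ denotes positive constants that may change from line to line. We use the inequalities of Markov and Bernstein [4]. We also use the Markov–Lukács theorem: a polynomial of degree at most $2d$ that is nonnegative on $[a,b]$ equals $\sigma+\sigma'(s-a)(b-s)$, with $\sigma,\sigma'$ SOS and both terms of degree at most $2d$.

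Section 2 proves a degree bound for certificates whose margin of positivity has zeros. Section 3 applies it to (1.2) and examines the assumption. Section 4 treats the ball, and Sect. 5 lists what remains open.

## 2 SOS certificates with a vanishing margin

Effective versions of Putinar's theorem certify $p+\varepsilon$. Here we certify $p+\varepsilon e$, where $e$ may vanish on $S$. Throughout this section, fix a polynomial $e$ and a number $R>0$ with

$$e\in M,\qquad (R^2-\|x\|^2)\,e\in M. \tag{2.1}$$

Let $B=[-2R,2R]^n$ and

$$W=\{b\in\mathbb R[x]:\ Ke\pm b\in M\text{ for some }K>0\}.$$

Then $W$ is a vector space containing $e$. If $a,b\in M$ and $a+b\in W$, then $a,b\in W$. We will often use the identity

$$tb+\frac K2\Big(\delta+\frac{t^2}{\delta}\Big)e=\frac{(\delta+t)^2}{4\delta}(Ke+b)+\frac{(\delta-t)^2}{4\delta}(Ke-b), \tag{2.2}$$

which holds for all polynomials $t,b$ and numbers $K,\delta>0$.

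**Lemma 2.1** *The following hold.*

(i) *$W$ is an ideal.*

(ii) *There are polynomial vectors $v_0,\dots,v_m$ such that the $\mathbb R[x]$-linear map*
$$\Phi(G)=\sum_{i=0}^mh_i\,v_i^TG_iv_i,$$
*defined on symmetric polynomial matrices $G=\operatorname{diag}(G_0,\dots,G_m)$, has image $W$ and has the following property. Let $Z_1,\dots,Z_s$ generate $\ker\Phi$. If $p=\Phi(A)$ and $z\in\mathbb R^n$, then*
$$p\in M+\mathfrak m_zW\iff A(z)+\sum_{l=1}^sy_lZ_l(z)\succeq0\ \text{ for some }y\in\mathbb R^s. \tag{2.3}$$

*Proof* (i) Let $Ke\pm b\in M$. By (2.1), $(R^2-x_j^2)e\in M$. Take $t=\pm x_j$ and $\delta=R$ in (2.2), and add $\frac K{2R}(R^2-x_j^2)e$. This gives $KRe\pm x_jb\in M$. So $x_jW\subset W$ for all $j$.

(ii) Let $J_i=\{q: h_iq^2\in W\}$. By (i), $J_i$ is closed under multiplication by polynomials. If $q,q'\in J_i$, the two elements $h_i(q\pm q')^2$ of $M$ have their sum in $W$, so both lie in $W$. Hence $J_i$ is an ideal and $h_iqq'\in W$. By Hilbert's basis theorem we can choose a vector $v_i$ whose entries generate $J_i$. Then $\Phi$ takes values in $W$, and $\ker\Phi$ is finitely generated.

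Let $b=\sum_{i,j}h_iq_{ij}^2\in M\cap W$. Each summand lies in $W$, so $q_{ij}=a_{ij}^Tv_i$ for a polynomial vector $a_{ij}$. Thus $b=\Phi(G)$ with $G_i=\sum_ja_{ij}a_{ij}^T$, and this $G$ is positive semidefinite at every point. Every element of $W$ is a difference of two elements of $M\cap W$. So $\Phi$ maps onto $W$.

Now let $p=b+w$ with $b\in M$ and $w\in\mathfrak m_zW$. Then $b\in M\cap W$, and $w$ is the image of a matrix vanishing at $z$. So $p=\Phi(G)$ with $G(z)\succeq0$. Write $G-A=\sum_ly_l(x)Z_l(x)$ and evaluate at $z$. This gives the right side of (2.3).

Conversely, given $y$, put $G=A+\sum_ly_lZ_l$. Then $p=\Phi(G(z))+\Phi(G-G(z))\in M+\mathfrak m_zW$. □

**Lemma 2.2** *Let $E\subset W$ be a finite-dimensional subspace. There is an integer $c$ with the following property. For all $z\in\mathbb R^n$, $p\in E\cap(M+\mathfrak m_zW)$ and $\varepsilon>0$, there is $\tau\ge0$ such that*
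$$p+\big(\varepsilon+\tau\|x-z\|^2\big)e\in M_c. \tag{2.4}$$

*Proof* Choose preimages under $\Phi$ of a basis of $E$. Let $d$ bound the degrees of these preimages and of $Z_1,\dots,Z_s$. Let $\mathcal G_d$ be the space of matrices of degree at most $d$ in the domain of $\Phi$. The space $\Phi(\mathcal G_d)\subset W$ has finite dimension. By considering a basis of it, we find $c$ such that:

- $e\in M_{c-1}$;
- every $b\in\Phi(\mathcal G_d)$ satisfies $Ke\pm b\in M_{c-1}$ for some $K>0$;
- $\Phi(G)\in M_c$ for every constant matrix $G\succeq0$.

Given $z$ and $p$, choose $A\in\mathcal G_d$ with $\Phi(A)=p$, and take $y\in\mathbb R^s$ from (2.3). Since the $y_l$ are numbers, $G=A+\sum_ly_lZ_l$ lies in $\mathcal G_d$. Expanding $G$ at $z$ gives

$$p=\Phi(G(z))+\sum_{j=1}^n(x_j-z_j)b_j,\qquad \Phi(G(z))\in M_c,\quad b_j\in\Phi(\mathcal G_d).$$

Choose one $K$ that works for $b_1,\dots,b_n$. Apply (2.2) with $t=x_j-z_j$ and $b=b_j$, and sum over $j$. We get

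$$p+\frac K2\Big(n\delta+\frac{\|x-z\|^2}\delta\Big)e\in M_c .$$

Take $\delta=2\varepsilon/(nK)$. □

The next lemma glues the local certificates together.

**Lemma 2.3** *Let $K>0$ and $\tau\ge0$. Suppose that $M_c$ contains $e$, $(R^2-\|x\|^2)e$ and $Ke\pm p$, and that*
$$p+\tau\|x-z\|^2e\in M_c\qquad\text{for all }z\in B.$$
*Then $p+C(K+\tau)N^{-2}e\in M_N$ for all $N\ge N_0$, where $C$ and $N_0$ depend only on $n,c,R$.*

*Proof* After scaling $x$ we may take $R=1$. Let $Q_d$ denote the cone $M_d$ for the single constraint $1-\|x\|^2\ge0$. Then $Q_d\,e\subset M_{c+d}$.

Let $\nu$ be odd, and let $T_\nu$ be the Chebyshev polynomial of degree $\nu$. Define the polynomial

$$\kappa(s)=c_\nu\Big(\frac{T_\nu(s/3)}s\Big)^4,$$

where $c_\nu$ is chosen so that $\int_{-1}^1\kappa=1$. For $|s|\le3$ we have

$$|T_\nu(s/3)|=|\sin(\nu\arcsin(s/3))|\le\min\{1,\nu|s|\}.$$

For $|s|\le1/\nu$ this quantity is at least $2\nu|s|/(3\pi)$. Hence $c_\nu=O(\nu^{-3})$, and

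$$\int_{1\le|s|\le3}\kappa(s)\,ds=O(\nu^{-3}),\qquad\int_{-3}^3s^2\kappa(s)\,ds=O(\nu^{-2}).$$

For $l=0,2$ put $\psi_l(t)=\int_{-2}^2(t-s)^l\kappa(t-s)\,ds$. These univariate polynomials have degree at most $4\nu$. They are nonnegative on $\mathbb R$, hence SOS. With $\eta=C\nu^{-2}$,

$$1\le\psi_0\le1+\eta,\qquad \psi_2\le\eta\qquad\text{on }[-1,1]. \tag{2.5}$$

By the Markov–Lukács theorem, $Q_{2\nu}$ contains $\psi_0(x_j)-1$, $\ 1+\eta-\psi_0(x_j)$ and $\eta-\psi_2(x_j)$.

Set
$$\Psi_0=\prod_j\psi_0(x_j),\qquad\Psi_2=\sum_j\psi_2(x_j)\prod_{i\ne j}\psi_0(x_i),\qquad\theta=n\eta(1+\eta)^{n-1}.$$
We apply the telescoping identity
$$\prod_j\lambda_j-\prod_ja_j=\sum_j(\lambda_j-a_j)\,a_1\cdots a_{j-1}\,\lambda_{j+1}\cdots\lambda_n$$
with SOS polynomials $a_j$ and positive numbers $\lambda_j$. Writing $t=\Psi_0-1$, it shows that $t$, $\theta-t$ and $\theta-\Psi_2$ lie in $Q_{2n\nu}$. Consequently

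$$\theta^2-t^2=\frac{(\theta+t)^2(\theta-t)+(\theta-t)^2(\theta+t)}{2\theta}\in Q_{6n\nu}. \tag{2.6}$$

Multiply $p+\tau\|x-z\|^2e$ by the square $\prod_j\kappa(x_j-z_j)$ and integrate over $z\in B$. The integrand is polynomial in $z$. By Gauss quadrature, the integral is a finite positive combination of its values. Therefore

$$\Psi_0p+\tau\Psi_2e\in M_{c+2n\nu}.$$

By (2.2) with $b=-p$ and $\delta=\theta$, together with (2.6), we have $-tp+K\theta e\in M_{c+6n\nu}$. Also $\tau(\theta-\Psi_2)e\in M_{c+2n\nu}$. The sum of these three polynomials is

$$p+(K+\tau)\theta e\in M_{c+6n\nu}.$$

Finally, take the largest odd $\nu$ with $c+6n\nu\le N$. □

**Theorem 2.4** *Assume (2.1). Let $E\subset W$ be a finite-dimensional subspace with a norm $\|\cdot\|$, and let*
$$P=\{p\in E:\ p+\varepsilon e\in M+\mathfrak m_zW\ \text{ for all }\varepsilon>0,\ z\in B\}.$$

(i) *There is an integer $c$ such that $p\in E$ lies in $P$ if and only if, for all $\varepsilon>0$ and $z\in B$, (2.4) holds for some $\tau\ge0$. In particular, $P$ is semialgebraic.*

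(ii) *There are $\alpha,C,N_0>0$ such that $p+C\|p\|N^{-\alpha}e\in M_N$ for all $p\in P$ and $N\ge N_0$.*

*Proof* Take $c$ from Lemma 2.2 for the space $E+\mathbb Re$. Enlarge $c$ and choose $K$ so that $e\in M_{c-1}$, $(R^2-\|x\|^2)e\in M_c$, and $K\|p\|e\pm p\in M_c$ for all $p\in E$. Then (2.4) remains true when $\varepsilon$ or $\tau$ is increased.

(i) If $p\in P$, apply Lemma 2.2 to $p+\frac\varepsilon2e$, with $\varepsilon/2$ in place of $\varepsilon$. The converse holds because $\|x-z\|^2e\in\mathfrak m_zW$. The cone $M_c$ is a linear image of a product of semidefinite cones. So $P$ is semialgebraic by the Tarski–Seidenberg theorem.

(ii) Since $P$ is a cone, it suffices to treat $P_1=\{p\in P:\|p\|\le1\}$. We claim that for each $\varepsilon>0$, a single $\tau$ satisfies (2.4) for all $p\in P_1$ and $z\in B$.

First fix $p\in P_1$. For $z\in B$, choose $\tau_z>0$ so that (2.4) holds with the pair $(\varepsilon/3,\tau_z)$. We have
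$$2\|x-z'\|^2+2\|z-z'\|^2-\|x-z\|^2=\|x+z-2z'\|^2.$$
So (2.4) holds at $z'$ with the pair $(2\varepsilon/3,2\tau_z)$ whenever $2\tau_z\|z-z'\|^2<\varepsilon/3$. Finitely many such neighborhoods cover $B$. Hence one $\tau$ works for this $p$ on all of $B$, with margin $2\varepsilon/3$.

Now take a finite $\varepsilon/(3K)$-net in $P_1$. If $\|p'-p\|\le\varepsilon/(3K)$, then $p'-p+\frac\varepsilon3e\in M_c$. This proves the claim.

Let $\tau(\varepsilon)$ be the infimum of the numbers $\tau$ in the claim. This function is finite, and it is semialgebraic by Tarski–Seidenberg. A semialgebraic function of one variable grows at most polynomially at infinity [3, Proposition 2.6.1]. So there is $\beta\ge0$ with $\tau(\varepsilon)+1\le C\varepsilon^{-\beta}$ for all small $\varepsilon$. Lemma 2.3, applied to $p+\varepsilon e$ with the constant $K+1$, gives

$$p+\big(\varepsilon+C\varepsilon^{-\beta}N^{-2}\big)e\in M_N .$$

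Take $\alpha=2/(1+\beta)$ and $\varepsilon=N^{-\alpha}$. □

## 3 Constrained minimization

We return to (1.2). Write

$$p_\gamma=f-\gamma g,\qquad\Gamma=\{\gamma: p_\gamma\in M\},\qquad V=\{z\in\mathbb R^n:f(z)=g(z)=0\}.$$

Then $\Gamma$ is an interval and $r_\infty^*=\sup\Gamma$. If $\Gamma$ has no interior point, the sequence $r_N^*$ is eventually constant, possibly equal to $-\infty$. We therefore concentrate on the other case.

**Assumption 3.1** *There are an interior point $\gamma_0$ of $\Gamma$ and a number $R>0$ such that $(R^2-\|x\|^2)p_{\gamma_0}\in M$.*

The assumption follows from a condition on those constraints that are active at a common zero:

$$\text{if }h_i\text{ vanishes at a point of }V\cap S,\text{ then }(R^2-\|x\|^2)h_i\in M\text{ for some }R. \tag{3.1}$$

**Proposition 3.2** *If $M$ is Archimedean, (3.1) holds and $\Gamma$ has an interior point, then Assumption 3.1 holds.*

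*Proof* Let $\gamma_0$ be an interior point of $\Gamma$, and write $e=p_{\gamma_0}=\sum_i\sigma_ih_i$ with $\sigma_i$ SOS. It suffices to show that $\|x\|^2\sigma_ih_i\le_MCe$ for each $i$. This is clear if $(R^2-\|x\|^2)h_i\in M$.

Otherwise $h_i>0$ on $V\cap S$. Since $\gamma_0<r^*$, the zero set of $e$ on $S$ is $V\cap S$. So $h_i+e^2>0$ on $S$, and Putinar's theorem gives $\|x\|^2h_i\le_MC(h_i+e^2)$. Multiply by $\sigma_i$ and use $\sigma_i\le_MC$. This yields
$$\|x\|^2\sigma_ih_i\le_MC(e+e^2).$$
Choose $K>0$ with $K-e\in M$. Then $Ke(K-e)=e^2(K-e)+(K-e)^2e\in M$, so $e^2\le_MKe$. □

Let $I$ be the ideal generated by $f$ and $g$. For $z\in\mathbb R^n$, define the *local bound*

$$\rho(z)=\sup\{\gamma:\ p_\gamma\in M+\mathfrak m_zI\}=\sup\{b(z):\ a,b\in\mathbb R[x],\ a(z)=1,\ af-bg\in M\}. \tag{3.2}$$

**Theorem 3.3** *Under Assumption 3.1 the following hold.*

(i) *The limit of the relaxations is*
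$$r_\infty^*=\min\Big\{r^*,\ \inf_{z\in V}\rho(z)\Big\}.$$
*Thus $r_N^*\to r^*$ if and only if $\rho(z)\ge r^*$ at every real common zero $z$.*

(ii) *There are $\alpha,C,N_0>0$, depending on the problem, such that $0\le r_\infty^*-r_N^*\le CN^{-\alpha}$ for all $N\ge N_0$.*

(iii) *There are symmetric polynomial matrices $A_f,A_g,Z_1,\dots,Z_s$ such that, for all $z\in\mathbb R^n$,*
$$\rho(z)=\sup\Big\{\gamma:\ A_f(z)-\gamma A_g(z)+\sum_ly_lZ_l(z)\succeq0\ \text{ for some }y\in\mathbb R^s\Big\}.$$

(iv) *If $f,g,h_1,\dots,h_m$ have real algebraic coefficients, then $r_\infty^*$ is algebraic.*

*Proof* We apply Sect. 2 with $e=p_{\gamma_0}$. Since $\gamma_0$ is an interior point of $\Gamma$, we have $e\pm\eta g\in M$ for some $\eta>0$. So $f,g\in W$, and $I\subset W$ by Lemma 2.1. Let $E$ be the span of $f$ and $g$, and let $P$ be as in Theorem 2.4. We will use the relation

$$p_\gamma+\varepsilon e=(1+\varepsilon)\,p_{\gamma'},\qquad\gamma'=\frac{\gamma+\varepsilon\gamma_0}{1+\varepsilon}. \tag{3.3}$$

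(ii) Put $\bar\rho=\inf_{z\in B}\rho(z)$. Clearly $\rho(z)\ge r_\infty^*>\gamma_0$ for all $z$. Suppose $z\in S$ and $g(z)>0$. Then $e(z)>0$, so $z\in B$ by (2.1). Evaluating (3.2) at $z$ gives $\rho(z)\le f(z)/g(z)$. Hence $\bar\rho\le r^*<\infty$.

For $z\in B$, the set $\{\gamma:p_\gamma\in M+\mathfrak m_zI\}$ is an interval, so it contains $[\gamma_0,\bar\rho)$. By (3.3), $p_{\bar\rho}\in P$. Theorem 2.4 gives $p_{\bar\rho}+CN^{-\alpha}e\in M_N$ for large $N$. By (3.3) again,

$$r_N^*\ge\bar\rho-C(\bar\rho-\gamma_0)N^{-\alpha}.$$

Since $r_\infty^*\le\bar\rho$, we obtain $r_\infty^*=\bar\rho$, and (ii) follows.

(i) We know that $r_\infty^*=\bar\rho$, that $r_\infty^*\le r^*$, and that $r_\infty^*\le\rho(z)$ for all $z$. It remains to show that $\rho(z)\ge r^*$ when $z\notin V$.

Choose $q\in I$ with $q(z)=1$, and let $\gamma<r^*$. There is $a\in M$ with $a(z)=p_\gamma(z)$. Indeed, if $p_\gamma(z)\ge0$, take a constant. Otherwise $z\notin S$, and we take a positive multiple of some $h_i$ with $h_i(z)<0$. Then

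$$p_\gamma=q^2a+(1-q^2)p_\gamma+q^2(p_\gamma-a)\in M+\mathfrak m_zI .$$

(iii) Choose $A_f,A_g$ with $\Phi(A_f)=f$ and $\Phi(A_g)=g$. By (2.3), the SDP in (iii) has the value $\sup\{\gamma:p_\gamma\in M+\mathfrak m_zW\}$. This is at least $\rho(z)$. Conversely, let $p_\gamma\in M+\mathfrak m_zW$. Since $\|x-z\|^2e\in\mathfrak m_zI$, Lemma 2.2 gives $p_\gamma+\varepsilon e\in M+\mathfrak m_zI$ for every $\varepsilon>0$. By (3.3), $\rho(z)\ge\gamma$.

(iv) We first arrange that $\gamma_0$ and $R$ are rational. Let $\gamma_1$ be a rational interior point of $\Gamma$. It is a convex combination of $\gamma_0$ and another point of $\Gamma$, with positive weight on $\gamma_0$. So $e\le_MCp_{\gamma_1}$. Since $\|x\|^2p_{\gamma_1}\in W$, we get $\|x\|^2p_{\gamma_1}\le_MCp_{\gamma_1}$. Thus Assumption 3.1 holds with $\gamma_1$ and a large integer $R$.

With this choice, Theorem 2.4(i) describes $\{\gamma:p_\gamma\in P\}$ by a first-order formula with real algebraic coefficients. This set contains $\bar\rho=r_\infty^*$. By Theorem 2.4(ii) and (3.3), it contains no larger number. Quantifier elimination shows that its maximum is algebraic. □

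**Corollary 3.4** *Suppose that $M$ is Archimedean, (3.1) holds, and (1.2) is feasible for some $N$. Then $r_\infty^*-r_N^*=O(N^{-\alpha})$ for some $\alpha>0$. If $S$ lies in the ball $\|x\|\le R$, the first two hypotheses can always be arranged by adding the redundant constraints*
$$(R^2-\|x\|^2)\,h_i\ge0,\qquad i=0,1,\dots,m. \tag{3.4}$$
*This does not decrease any $r_N^*$.*

*Proof* If $\Gamma$ is a single point, then $r_N^*=r_\infty^*$ for large $N$. Otherwise apply Proposition 3.2 and Theorem 3.3. After (3.4) is added, the product of $R^2-\|x\|^2$ with any constraint is either a constraint or a square times a constraint. □

*Remark 3.5* Let $M$ be Archimedean. If $V\cap S=\emptyset$, then (3.1) is vacuous, and $\Gamma\supset(-\infty,r^*)$ by Putinar's theorem. So Assumption 3.1 covers the setting of [13, Theorems 2.6 and 4.5].

It also covers [13, Theorem 4.8] under condition (i) there. The proof of that theorem gives $p_\gamma\in M$ for all $\gamma<r^*$. It applies equally after $f$ and $g$ are multiplied by a polynomial $R^2-\|x\|^2$ that is positive on $S$. Hence the convergence proved there has a polynomial rate.

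Finally, (3.1) holds whenever $M$ is closed under multiplication, and whenever no constraint is active at a feasible common zero.

### 3.1 What if Assumption 3.1 fails?

The Archimedean property alone does not give a polynomial rate. In the seven variables $x=(u,v,t_1,\dots,t_5)$, consider

$$\min\ \frac{t_1+t_2-vt_4}{t_1+t_2+t_3+t_4+t_5} \tag{3.5}$$

subject to

$$\begin{gathered}
1-\|x\|^2\ge0,\qquad t_1,\dots,t_5\ge0,\\
u(1-u)t_1\ge0,\qquad v(1-v)t_i\ge0\quad(i=2,3,4),\\
\pm(u-v)t_3\ge0,\qquad\pm(u-v^2)t_4\ge0,\qquad\pm ut_5\ge0,\\
\ell_1:=t_1+t_3-2t_4+t_5\ge0,\qquad\ell_2:=t_2-t_3+t_4\ge0.
\end{gathered} \tag{3.6}$$

**Theorem 3.6** *For problem (3.5)–(3.6), $M$ is Archimedean, $r^*=0$, and $r^*-r_N^*=\Theta(1/\log N)$.*

*Proof* The first constraint makes $M$ Archimedean. The feasible point $(0,\dots,0,1)$ shows that $r^*\le0$. For $\lambda,\mu\in\mathbb R[u,v]$ we have $f+\varepsilon g=\lambda\ell_1+\mu\ell_2+\sum_ic_it_i$, where

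$$c_1=1+\varepsilon-\lambda,\quad c_2=1+\varepsilon-\mu,\quad c_3=\varepsilon-\lambda+\mu,\quad c_4=\varepsilon-v+2\lambda-\mu,\quad c_5=\varepsilon-\lambda .$$

*Upper bound on the error.* On $[0,1]$ define
$$\varphi(s)=\sum_{j\ge1}2^{-j}s^{2^{-j}}.$$
This function is continuous, increasing and concave. It satisfies $\varphi(0)=0$, $\varphi(1)=1$ and $2\varphi(s^2)=s+\varphi(s)$. Extend it to $\mathbb R$ by the constants $0$ and $1$. By concavity, $|\varphi(s)-\varphi(s')|\le\varphi(\delta)$ whenever $|s-s'|\le\delta<1$. With $L=\log(1/\delta)$,
$$L\varphi(\delta)=\sum_j2^{-j}L\exp(-2^{-j}L)\le C.$$

Let $q(s)=\int_{-2}^2\kappa(s-s')\varphi(s')\,ds'$, with the kernel $\kappa$ of Lemma 2.3. Then $q$ is SOS of degree at most $4\nu$. By (2.5), on $[0,1]$ we have
$$|q-\varphi|\le(1+\eta)\varphi(\delta)+\eta\delta^{-2}+\eta.$$
Taking $\delta=\nu^{-1/2}$ gives $|q-\varphi|\le\varepsilon/3$ with $\varepsilon=C/\log\nu$.

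Choose $\lambda=q(u)$ and $\mu=q(v)$. Then:

- $c_1$ and $c_2$ are univariate and nonnegative on $[0,1]$;
- $c_3\equiv\varepsilon$ modulo $u-v$;
- $c_4\equiv\varepsilon-v+2q(v^2)-q(v)$ modulo $u-v^2$, and the right side is nonnegative on $[0,1]$;
- $c_5\equiv\varepsilon-q(0)\ge0$ modulo $u$.

Apply the Markov–Lukács theorem, and write the multipliers of $u-v$, $u-v^2$ and $u$ as differences of squares. This gives $c_it_i\in M_{C\nu}$ for all $i$, so $f+\varepsilon g\in M_{C\nu}$. Hence $r_N^*\ge-C/\log N$ for large $N$, and $r^*=0$.

*Lower bound on the error.* Take a representation of $f+\varepsilon g$ in $M_N$, with $0\le\varepsilon\le1$. At $t=0$, only the terms belonging to $1$ and $1-\|x\|^2$ remain. So their SOS multipliers vanish on the open unit disc of the plane $t=0$, hence on the whole plane. Being SOS, these multipliers lie in the ideal $(t_1,\dots,t_5)^2$.

Let $\lambda,\mu$ be the SOS multipliers of $\ell_1,\ell_2$, restricted to $t=0$. Comparing the terms linear in $t$ shows that:

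- $c_1\ge0$ on $[0,1]\times\mathbb R$, and $c_2\ge0$ on $\mathbb R\times[0,1]$;
- $c_3(v,v)\ge0$ and $c_4(v^2,v)\ge0$ for $v\in[0,1]$;
- $c_5\ge0$ on the line $u=0$.

In particular $0\le\lambda\le2$ on the strip $[0,1]\times\mathbb R$, so the polynomial $\lambda$ depends only on $u$. Likewise $\mu$ depends only on $v$. Put $\tilde\lambda=\lambda+2\varepsilon$. Adding the inequalities for $c_3$ and $c_4$ gives
$$2\tilde\lambda(v^2)\ge v+\tilde\lambda(v),\qquad v\in[0,1].$$
Starting from $v=1/2$, we get $\tilde\lambda(2^{-2^j})\ge2^{-j-1}$ for all $j\ge1$.

On the other hand $\lambda(0)\le\varepsilon$, and Markov's inequality gives $|\lambda'|\le16N^2$ on $[0,1]$. Therefore
$$3\varepsilon\ge2^{-j-1}-16N^2\,2^{-2^j}.$$
Choose $j$ with $3\log_2N\le2^j<6\log_2N$. Then $3\varepsilon\ge(12\log_2N)^{-1}-16/N$. □

In this problem, accuracy $\varepsilon$ requires a relaxation order exponential in $1/\varepsilon$. After the constraints (3.4) are added, an order polynomial in $1/\varepsilon$ suffices by Corollary 3.4.

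## 4 Minimization over a ball

In this section the only constraint is $h_1=1-\|x\|^2\ge0$. Up to an affine change of variables, this is the setting of [13, Theorem 2.6].

**Corollary 4.1** *On the ball, suppose that $\Gamma$ has an interior point. Then all conclusions of Theorem 3.3 hold, and $V$ may be replaced by $V\cap S$ in part (i).*

*Proof* Condition (3.1) holds because $h_1^2\in M$. Let $h_1(z)<0$, and take $\gamma_1<\gamma_2$ in $\Gamma$. Since $h_1M\subset M$, for $0<\eta<1$ we have
$$\frac1\eta\Big(p_{\gamma_2}+\frac{1-\eta}{|h_1(z)|}\,h_1p_{\gamma_1}\Big)\in M.$$
This polynomial equals $af-bg$ with $a(z)=1$ and $b(z)=\gamma_1+(\gamma_2-\gamma_1)/\eta$. Letting $\eta\to0$ gives $\rho(z)=+\infty$. □

For $n\le2$, every polynomial nonnegative on the ball lies in $M$ [17], so convergence is finite. Our examples in higher dimension use Robinson's form [15]

$$H(X)=\sum_iX_i^6-\sum_{i\ne j}X_i^4X_j^2+3X_1^2X_2^2X_3^2,\qquad X=(X_1,X_2,X_3).$$

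It is not SOS, but it satisfies the classical identity

$$(X_1^2+X_2^2)H=X_1^2X_3^2(X_1^2-X_3^2)^2+X_2^2X_3^2(X_2^2-X_3^2)^2+(X_1^2-X_2^2)^2(X_1^2+X_2^2-X_3^2)^2 .$$

We need three properties of $H$.

(a) $\|X\|^2H$ is SOS, by the identity and symmetry. In particular $H\ge0$.

(b) $K\|X\|^6\pm H$ is SOS for some $K$, because $\|X\|^6$ has a positive definite Gram matrix in the cubic monomials.

(c) $H(0,0,1)=1$, and $H(Y_1,Y_2,1)=0$ at the other eight points $Y\in\{-1,0,1\}^2$.

*Example 4.2* Let $n=3$, $f=H(x)$ and $g=\|x\|^6$. Then $r^*=0$ and $V=\{0\}$, and $\Gamma\supset(-\infty,-K]$ by (b). The lowest homogeneous part of any element of $M$ is SOS. So (3.2) gives
$$\rho(0)=\max\{\gamma:H-\gamma\|x\|^6\text{ is SOS}\}<0.$$
Thus $r_\infty^*=\rho(0)$ is finite and smaller than $r^*$.

We next show that the exponent in Theorem 3.3 can be arbitrarily small, even when $r_\infty^*=r^*$. The lower bound is a quantitative version of the nine-point argument of Hilbert and Robinson [15]. It rests on the following lemma.

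**Lemma 4.3** *There are absolute constants $c_0\in(0,1/4]$ and $C$ with the following property. Let $\psi$ be a univariate polynomial of degree at most $N$, where $1\le N\le c_0L$. If $|\psi(t)|\le(1+|t|)^3$ on $[-L,L]$, then $|\psi^{(4)}|\le CN/L$ on $[-1,1]$.*

*Proof* Write $\psi=\pi+(t^3-t)\chi$, where $\pi$ has degree at most $2$ and interpolates $\psi$ at $0,\pm1$. The coefficients of $\pi$ are bounded by an absolute constant. So $|\chi(t)|\le C_1$ for $2\le|t|\le L$.

Let $A=\max_{[-L,L]}|\chi|$. Bernstein's inequality, applied on four nested intervals, gives
$$|\chi^{(j)}|\le C_2A(N/L)^j\quad\text{on }[-L/2,L/2],\qquad1\le j\le4.$$
This interval contains $[-2,2]$. Hence $A\le C_1+4C_2AN/L$, and so $A\le2C_1$ if $c_0$ is small enough. By Leibniz's rule, every term of $\psi^{(4)}$ contains a factor $\chi^{(j)}$ with $1\le j\le4$. □

**Theorem 4.4** *Let $k\ge2$ be an integer. On the unit ball in $\mathbb R^3$, let*
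$$f=x_3^2\,H(x_1,x_2,x_3^k),\qquad g=(x_1^2+x_2^2+x_3^{2k})^3 .$$
*Then the origin is the only real common zero, $r^*=0$, and*
$$r^*-r_N^*=\Theta(N^{-2/k}).$$

*Proof* The first two claims follow from (a) and from $f=0$ on the plane $x_3=0$. Put $X=(x_1,x_2,x_3^k)$ and write $H=H(X)$, so that $g=\|X\|^6$.

*Upper bound on the error.* We apply Lemma 2.3 with $e=g$ and $R=1$. Write $a\ge_cb$ for $a-b\in M_c$, where $c$ is large and depends only on $k$. Let $0<\varepsilon\le1$. By (b) and (2.2), every polynomial $t$ of degree at most $k$ satisfies

$$\pm tH\ge_c-\frac K2\Big(\varepsilon+\frac{t^2}\varepsilon\Big)g,\qquad\pm t^2H\ge_c-Kt^2g. \tag{4.1}$$

We claim that, with $C$ independent of $\varepsilon$ and of $z\in[-2,2]^3$,

$$f\ge_c-C\big(\varepsilon+\varepsilon^{1-k}\|x-z\|^2\big)g. \tag{4.2}$$

Expand $x_3^2=z_3^2+2z_3(x_3-z_3)+(x_3-z_3)^2$. Then (4.1) gives
$$f\ge_cz_3^2H-C\big(\varepsilon+\varepsilon^{-1}\|x-z\|^2\big)g.$$
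Since $k\ge2$, it remains to prove (4.2) with $z_3^2H$ in place of $f$. If $z_3^2\le\varepsilon$, this follows from (b).

Suppose that $z_3^2>\varepsilon$. Put $X_0=X(z)$, $\Delta=X-X_0$ and $\lambda=z_3^2/\|X_0\|^2$. Then
$$z_3^2H=\lambda\|X\|^2H-2\lambda(X_0^T\Delta)H-\lambda\|\Delta\|^2H .$$
The first term is SOS by (a). The polynomial $\|X_0\|^2\|\Delta\|^2-(X_0^T\Delta)^2$ is also SOS. So (4.1) yields
$$z_3^2H\ge_c-C\Big(\varepsilon+\Big(\frac{\lambda^2\|X_0\|^2}\varepsilon+\lambda\Big)\|\Delta\|^2\Big)g .$$
From $\|X_0\|^2\ge z_3^{2k}$ we get $\lambda\le\varepsilon^{1-k}$ and $\lambda^2\|X_0\|^2\le\varepsilon^{2-k}$.

Finally, $x_3^k-z_3^k=(x_3-z_3)\pi(x_3)$, where $|\pi|\le k2^{k-1}$ on $[-1,1]$. The Markov–Lukács theorem therefore gives $C\|x-z\|^2g\ge_c\|\Delta\|^2g$. This proves (4.2).

We also have $Kg\pm f=x_3^2(Kg\pm H)+K(1-x_3^2)g\in M_c$. Lemma 2.3, applied to $f+C\varepsilon g$, now gives
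$$f+C\big(\varepsilon+\varepsilon^{1-k}N^{-2}\big)g\in M_N$$
for large $N$. With $\varepsilon=N^{-2/k}$ we obtain $r_N^*\ge-CN^{-2/k}$.

*Lower bound on the error.* Let $f+\varepsilon g=\sigma_0+\sigma_1h_1$ be a representation in $M_N$. Necessarily $\varepsilon\ge0$. Put
$$\delta=(c_1/N)^{1/k},\qquad L=\delta^{-k}/3,\qquad\eta=\varepsilon/\delta^2,$$
where $c_1\le\min\{4^{-k},c_0/3\}$ is a small positive constant. Then $\delta\le1/4$ and $N/L=3c_1$. We will show that $\eta\ge1/864$, so we may assume $\eta\le1$.

Restrict to the points $x=(\delta^kY_1,\delta^kY_2,\delta)$ with $Y\in[-L,L]^2$. At these points $1/2\le h_1\le1$, and
$$f+\varepsilon g=\delta^{6k+2}F(Y),\qquad F(Y)=H(Y_1,Y_2,1)+\eta(1+\|Y\|^2)^3. \tag{4.3}$$
Write the restriction of $\delta^{-6k-2}(\sigma_0+\sigma_1)$ as $\|q(Y)\|^2$, where $q$ is a vector of polynomials of degree at most $N$. Then $F\le\|q\|^2\le2F$ on $[-L,L]^2$.

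Let $\phi(Y)=q(0)^Tq(Y)/\|q(0)\|$. By (b) and (c):

- $\phi(0)\ge1$;
- $|\phi|\le\sqrt{54\eta}$ at the eight nonzero points of $\{-1,0,1\}^2$;
- $|\phi(Y)|\le C(1+\|Y\|)^3$ on $[-L,L]^2$.

Apply Lemma 4.3 to a fixed multiple of $t\mapsto\phi(tw)$, for $w=(1,0),(0,1),(1,1),(1,-1)$. Taylor's formula gives
$$\big|\phi(w)+\phi(-w)-2\phi(0)-w^T\nabla^2\phi(0)\,w\big|\le Cc_1,$$
with an absolute constant $C$. Combine the four expressions with weight $1$ for the diagonal directions and weight $-2$ for the coordinate directions. The Hessian terms cancel, and we are left with
$$4\le4\phi(0)\le12\sqrt{54\eta}+6Cc_1 .$$
Choose $c_1$ so that $6Cc_1\le1$. Then $\eta\ge1/864$, that is, $\varepsilon\ge(c_1/N)^{2/k}/864$. □

The exponent can also be made small with polynomials of bounded degree.

*Example 4.5* Let $n\ge4$, $x=(x_1,x_2,w_1,\dots,w_{n-2})$ and $X=(x_1,x_2,w_{n-2})$. On the unit ball, take
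$$f=w_1^2H(X),\qquad g=\Big(\|X\|^2+\sum_{j=1}^{n-3}(w_{j+1}-w_j^2)^2\Big)^3 .$$
The degrees are $8$ and $12$. We have $V=\{0\}$ and $r^*=0$.

By (b), $f+Kw_1^2g$ is SOS. This shows that $\Gamma\supset(-\infty,-K]$ and that $\rho(0)\ge0$. By Corollary 4.1, $r_N^*\to r^*$ at a polynomial rate.

Now put $k=2^{n-3}$, and restrict to the points with $w_j=\delta^{2^{j-1}}$ and $(x_1,x_2)=\delta^kY$, where $Y\in[-L,L]^2$. Again $1/2\le h_1\le1$ and (4.3) holds. So the preceding proof gives
$$r^*-r_N^*\ge c\,N^{-2^{4-n}}$$
for some $c>0$ depending on $n$.

## 5 Conclusions and future work

Under Assumption 3.1, the limit of the SOS relaxations of a rational function is determined by the true minimum and by the local bounds at the common zeros. The relaxations approach this limit at a polynomial rate, whatever the set of common zeros is. The exponent can be arbitrarily small, so the universal rates known for strictly positive polynomials do not extend to this setting. The redundant constraints (3.4) can turn a logarithmic rate into a polynomial one.

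Our proofs do not make the exponent $\alpha$, or the matrices in Theorem 3.3(iii), effective. Both depend on generators of the ideals $J_i$, which we obtain from Hilbert's basis theorem. It would be useful to identify classes of problems for which these generators can be computed. We also do not know whether, under Assumption 3.1, every problem with slow convergence has an exact exponent, as the problems of Theorem 4.4 do.

## References

1. Baldi, L., Mourrain, B.: On the effective Putinar's Positivstellensatz and moment approximation. Math. Program. **200**, 71–103 (2023)
2. Blomenhofer, A.T., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., Vera, J.: Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)
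5. Burgdorf, S., Scheiderer, C., Schweighofer, M.: Pure states, nonnegative polynomials and sums of squares. Comment. Math. Helv. **87**, 113–140 (2012)
6. Fang, K., Fawzi, H.: The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program. **190**, 331–360 (2021)
7. Gribling, S., de Klerk, E., Vera, J.C.: Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496 (2026)
8. Guo, F., Wang, L., Zhou, G.: Minimizing rational functions by exact Jacobian SDP relaxation applicable to finite singularities. J. Glob. Optim. **58**, 261–284 (2014)
9. Jibetean, D., de Klerk, E.: Global optimization of rational functions: a semidefinite programming approach. Math. Program. **106**, 93–109 (2006)
10. Kirschner, F., de Klerk, E.: Convergence rates of RLT and Lasserre-type hierarchies for the generalized moment problem over the simplex and the sphere. arXiv:2103.02924 (2021)
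11. Kriel, T.-L., Schweighofer, M.: On the exactness of Lasserre relaxations and pure states over real closed fields. Found. Comput. Math. **19**, 1223–1263 (2019)
12. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
13. Nie, J., Demmel, J., Gu, M.: Global minimization of rational functions and the nearest GCDs. J. Glob. Optim. **40**, 697–718 (2008)
14. Putinar, M.: Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J. **42**, 969–984 (1993)
15. Reznick, B.: Some concrete aspects of Hilbert's 17th problem. Contemp. Math. **253**, 251–272 (2000)
16. Scheiderer, C.: Distinguished representations of non-negative polynomials. J. Algebra **289**, 558–573 (2005)
17. Scheiderer, C.: Sums of squares on real algebraic surfaces. Manuscripta Math. **119**, 395–410 (2006)
18. Stengle, G.: Complexity estimates for the Schmüdgen Positivstellensatz. J. Complexity **12**, 167–174 (1996)
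19. Zhao, Y., Gan, T.: Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976 (2026)
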